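# A short proof of the Ben-Ameur–Neto bounds for subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the main result of Ben-Ameur and Neto on least squares with at most $k$ non-zero variables, for a non-zero matrix with $n\ge2$ columns and $1\le k\le n$. Their conic relaxation gives a valid lower bound, is at least as tight as that of Bach, Ahipaşaoğlu and d'Aspremont, and becomes exact when its selection variables are binary. The underlying infinite families of inequalities have a compact conic description and can be separated in polynomial time. One explicit factorization of a non-negative vector replaces the strong duality arguments, the auxiliary conic programs and the equality-case analysis of the original proof.

*Keywords:* subset selection, conic relaxation, $k$-support norm

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an integer $k$, the *subset selection problem* is

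$$(SSP)\qquad Z^\star=\min\{\|y-Ax\|_2^2:\ x\in\mathbb R^n,\ \|x\|_0\le k\},$$

where $\|x\|_0$ counts the non-zero entries of $x$. To exclude degenerate instances, we assume throughout that $A\ne0$, $n\ge2$ and $1\le k\le n$.

Since SSP is NP-hard (Natarajan (1995)), tractable lower bounds are of interest. Bach et al. (2010) obtained one from the semidefinite relaxation of d'Aspremont et al. (2007). Ben-Ameur & Neto (2022), cited below as BN, strengthened it with infinite families of inequalities, from which they derived a compact relaxation. Their proof dualizes a linear program to write separation as a second-order cone program. It then dualizes that program under Slater's condition, and analyzes the equality cases of the resulting system. Further relaxations appear in Ben-Ameur (2024) and Cifuentes & Li (2026). We are not aware of a second proof of the result of BN.

Each of the infinite families bounds a $k$-support or $(k-1)$-support norm, in the sense of Argyriou et al. (2012), who gave a closed formula for these norms. McDonald et al. (2016) express the squared norm as an infimum of quadratics, and identify the dual norm through Fenchel conjugacy and a minimax theorem. Kim et al. (2019) obtain the closed formula and separating hyperplanes by majorization. The threshold used in our Lemma 1, and the two vectors built from it, come from these works, although none of their results is assumed here.

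Our contribution is a shorter argument. A single sign check verifies the required property of the two vectors. Together they then give a solution of the final, strengthened system of BN whenever the inequalities hold, and a violated inequality otherwise. Thus the compact description, its strengthening and separation are all proved at once.

Section 2 recalls the formulations, and Section 3 contains two lemmas on vectors. The theorem is stated and proved in Section 4. Section 5 compares the two proofs.

## 2. Formulations and relaxations from the literature

Let $\mathcal S^n$ (resp. $\mathcal S^n_+$) be the set of symmetric (resp. positive semidefinite) matrices of order $n$, and let $\|X\|_1=\sum_{i,j}|X_{ij}|$. The set to be relaxed is

$$\mathcal V_k=\{xx^\top:\ \|x\|_2=1,\ \|x\|_0\le k\}.$$

For integers $d\ge1$ and $0\le l\le d$, let $\Delta_l=\{z\in[0,1]^d:\sum_jz_j=l\}$. For $b\in\mathbb R^d_+$, let $f_l(b)$ be the Euclidean norm of the $l$ largest entries of $b$, that is,

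$$f_l(b)^2=\max_{z\in\Delta_l}\sum_jz_jb_j^2. \tag{1}$$

The formulations of BN are built from three conditions on a vector $a\in\mathbb R^d_+$ and a scalar $w\ge0$.

- $I_l(a,w)$: the inequality $b^\top a\le wf_l(b)$ holds for all $b\in\mathbb R^d_+$.
- $C_l(a,w)$: there exist $\lambda,\beta\in\mathbb R^d_+$ with
$$a_j^2\le\lambda_j\beta_j,\quad l\lambda_j\le\sum_h\lambda_h\quad(\forall j),\qquad\sum_j\Big(\frac{\beta_j}4+l\lambda_j\Big)\le lw.$$
- $\tilde C_l(a,w)$: there exist $\lambda,\beta\in\mathbb R^d_+$ with
$$a_j^2\le\lambda_j\beta_j,\quad 2l\lambda_j\le w\quad(\forall j),\qquad\sum_j\lambda_j=\frac w2,\qquad\sum_j\beta_j=2lw.$$

Given a matrix $X$, write $a^i=(|X_{ij}|)_{j\ne i}\in\mathbb R^{n-1}_+$. Each of the three sets below consists of the matrices $X\in\mathcal S^n_+$ of trace $1$ for which there exist $u,w\in\mathbb R^n_+$ (and, for the third set, $z\in\Delta_k$) satisfying, for all $i$,

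$$X_{ii}^2+w_i^2\le u_i^2 \tag{2}$$

and the conditions on the corresponding line:

$$\begin{array}{llll}
\mathcal P_k:& u_i^2\le X_{ii},& I_k(u,1),& I_{k-1}(a^i,w_i);\\[2pt]
\mathcal P'_k:& u_i^2\le X_{ii},& C_k(u,1),& C_{k-1}(a^i,w_i);\\[2pt]
\tilde{\mathcal P}_k:& u_i^2\le z_iX_{ii},& & \tilde C_{k-1}(a^i,w_i).
\end{array}$$

These are formulations (17), (30) and (31) of BN, respectively. With $g(X)=\|y\|_2^2-Tr(XA^\top yy^\top A)$, their lower bound is

$$\tilde Z=\inf\{g(X):\ X\in\mathcal S^n_+,\ Tr(XA^\top A)=1,\ X/Tr(X)\in\tilde{\mathcal P}_k\}. \tag{3}$$

Multiplying all auxiliary variables by $Tr(X)>0$ turns (3) into their conic program (32).

It is compared with the $L_1$ relaxation

$$Z_1=\inf\{g(X):\ X\in\mathcal S^n_+,\ Tr(XA^\top A)=1,\ \|X\|_1\le k\,Tr(X)\} \tag{4}$$

and with the bound $\|y\|_2^2-\hat\rho$ of Bach et al. (2010). Here $\hat\rho$ is the infimum of $\rho$ over all $\rho,\mu\in\mathbb R$ and $Y\in\mathcal S^n$ such that

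$$\rho A^\top A-k\mu\,\mathrm{Id}+Y-A^\top yy^\top A\in\mathcal S^n_+,\qquad|Y_{ij}|\le\mu\quad(\forall i,j). \tag{5}$$

## 3. Preliminary results

Every non-negative vector is the entrywise product of a vector $c$ and a maximizer in (1) for that same $c$.

**Lemma 1.** *Let $1\le l\le d$ and $a\in\mathbb R^d_+$. There exist $z\in\Delta_l$ and $c\in\mathbb R^d_+$ such that*

$$a_j=z_jc_j\quad(\forall j),\qquad f_l(c)^2=\sum_jz_jc_j^2=c^\top a.$$

*They can be computed with $O(d\log d)$ arithmetic operations and comparisons.*

*Proof.* If $\|a\|_0\le l$, take $c=a$ and let $z$ be the indicator vector of an $l$-element set containing the support of $a$.

Otherwise, the continuous function $t\mapsto\sum_j\min(1,a_j/t)$ goes from $\|a\|_0>l$ to $0$ as $t$ runs over $(0,\infty)$. Choose $t$ where it equals $l$, and set

$$z_j=\min(1,a_j/t),\qquad c_j=\max(a_j,t).$$

Then $z\in\Delta_l$ and $a_j=z_jc_j$. For each $j$, either $c_j=t$, or $c_j>t$ and $z_j=1$. Hence, for every $z'\in\Delta_l$,

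$$\sum_j(z_j-z'_j)c_j^2=\sum_j(z_j-z'_j)(c_j^2-t^2)\ge0,$$

so $z$ attains the maximum defining $f_l(c)^2$.

To compute $t$, let $s_r$ be the sum of all but the $r$ largest entries of $a$. We have $l\le r+s_r/t$ for every $r$, with equality when $r$ is the number of entries exceeding $t$. That number is less than $l$ because $\|a\|_0>l$. So $t=\min_{0\le r<l}s_r/(l-r)$, which is found by sorting. $\square$

For $l=0$ we put $c=a$. The next lemma says that the single vector $c$ decides all three conditions of Section 2.

**Lemma 2.** *Let $d\ge1$, $0\le l\le d$, $a\in\mathbb R^d_+$ and $w\ge0$, and let $c$ be as above. Then*

$$I_l(a,w)\iff c^\top a\le wf_l(c)\iff\tilde C_l(a,w)\iff C_l(a,w).$$

*Proof.* If $a=0$, all four conditions hold: take $\lambda_j=w/(2d)$ and $\beta_j=2lw/d$. If $a\ne0$ and $l=0$, all four fail, since $f_0=0$ and the last two force $\beta=0$. So let $a\ne0$ and $l\ge1$.

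The first condition contains the second. Assume the second, and put $F=f_l(c)>0$. Lemma 1 gives $F^2=c^\top a\le wF$, so $F\le w$. Define

$$\lambda_j=\frac w{2l}\,z_j,\qquad\beta_j=\frac{2lw}{F^2}\,z_jc_j^2.$$

Then $2l\lambda_j\le w$, $\sum_j\lambda_j=w/2$, $\sum_j\beta_j=2lw$ and $\lambda_j\beta_j=(w/F)^2a_j^2\ge a_j^2$. This is $\tilde C_l(a,w)$.

Any pair $\lambda,\beta$ satisfying $\tilde C_l(a,w)$ also satisfies $C_l(a,w)$, by substitution.

Finally, assume $C_l(a,w)$. Since $a\ne0$, the sum $L=\sum_j\lambda_j$ is positive, and $l\lambda/L\in\Delta_l$. By homogeneity it suffices to prove $I_l(a,w)$ for vectors $b$ with $f_l(b)=1$. For these, the arithmetic–geometric mean inequality and (1) give

$$b^\top a\le\sum_jb_j\sqrt{\lambda_j\beta_j}\le\sum_j\Big(\frac{\beta_j}{4l}+l\lambda_jb_j^2\Big)\le\sum_j\frac{\beta_j}{4l}+L\le w.\qquad\square$$

## 4. The lower bounds

BN present their main result as a sequence of statements in their Section 4: Lemmas 1 and 2, Propositions 4–6, and the equivalence of their formulations (17) and (30). The following theorem contains all of them, together with the resulting comparison of bounds.

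**Theorem 1** (Ben-Ameur & Neto (2022)). *Let $n\ge2$, $1\le k\le n$ and $A\ne0$.*

*(a) $\operatorname{conv}(\mathcal V_k)\subseteq\tilde{\mathcal P}_k\subseteq\mathcal P'_k=\mathcal P_k$.*

*(b) Every $X\in\mathcal P_k$ satisfies $\sum_{i,j}b_ib_j|X_{ij}|\le f_k(b)^2$ for all $b\in\mathbb R^n_+$. In particular, $\|X\|_1\le k$.*

*(c) The separation problem for the constraints on $(X,u,w)$ that define $\mathcal P_k$ is solvable in polynomial time.*

*(d) $\|y\|_2^2-\hat\rho\le Z_1\le\tilde Z\le Z^\star$.*

*(e) If $z$ is required to be binary in (3), the optimal value is $Z^\star$. Least squares on the support of any optimal $z$ then solves SSP.*

*Proof.* (a) Lemma 2 gives $\mathcal P'_k=\mathcal P_k$.

If $X\in\tilde{\mathcal P}_k$, then $u_i^2\le z_iX_{ii}\le X_{ii}$, and $C_k(u,1)$ holds with $\lambda_i=z_i/(2k)$ and $\beta_i=2kX_{ii}$. The conditions $C_{k-1}(a^i,w_i)$ hold by Lemma 2, so $X\in\mathcal P'_k$.

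The set $\tilde{\mathcal P}_k$ is convex, being the projection of a set defined by linear, second-order cone and semidefinite constraints. It remains to show that it contains each $X=xx^\top\in\mathcal V_k$. Let $z$ be the indicator vector of a $k$-element set containing the support of $x$, and put $u_i=|x_i|$ and $w_i=\|a^i\|_2$. Then

$$X_{ii}^2+w_i^2=\sum_jx_i^2x_j^2=u_i^2=z_iX_{ii}.$$

The vector $a^i=(|x_ix_j|)_{j\ne i}$ has at most $k-1$ non-zero entries. So the Cauchy–Schwarz inequality gives $I_{k-1}(a^i,w_i)$, and Lemma 2 gives $\tilde C_{k-1}(a^i,w_i)$. Thus $X\in\tilde{\mathcal P}_k$, with a binary $z$.

(b) Let $b_{\setminus i}$ be $b$ with its $i$th entry deleted. The quantity $b_i^2+f_{k-1}(b_{\setminus i})^2$ is a sum of $k$ of the numbers $b_j^2$, with distinct indices, so it is at most $f_k(b)^2$. By $I_{k-1}(a^i,w_i)$, the Cauchy–Schwarz inequality in $\mathbb R^2$ and (2),

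$$\sum_jb_j|X_{ij}|\le b_iX_{ii}+f_{k-1}(b_{\setminus i})\,w_i\le f_k(b)\,u_i.$$

Multiply by $b_i$, sum over $i$ and apply $I_k(u,1)$. The all-ones vector $b$ gives $\|X\|_1\le k$.

(c) By Lemma 2, each of the $n+1$ infinite families either holds entirely or is violated at its vector $c$. By Lemma 1, these vectors are found with $O(n^2\log n)$ operations in total. For rational input they are rational of polynomial size, and each test can be performed in the rational form $(c^\top a)^2\le w^2f_l(c)^2$. The other constraints are $O(n)$ explicit linear or second-order cone constraints and $X\in\mathcal S^n_+$, whose separation is standard.

(d) Let $X$ be feasible in (4) and let $(\rho,\mu,Y)$ satisfy (5), so that $\mu\ge0$. The inner product of $X$ with the matrix in (5) is non-negative, whence

$$Tr(XA^\top yy^\top A)\le\rho+\mu\big(\|X\|_1-k\,Tr(X)\big)\le\rho.$$

This proves the first inequality. The second follows from (a) and (b).

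For the third, let $x$ solve SSP. Write $Ax=\tau Av$ with $\tau\in\mathbb R$, $\|v\|_0\le k$ and $\|Av\|_2=1$. (If $Ax=0$, take $\tau=0$ and use a non-zero column of $A$.) By the proof of (a), $vv^\top$ is feasible in (3) with a binary $z$, and

$$g(vv^\top)=\|y\|_2^2-(y^\top Av)^2\le\|y-\tau Av\|_2^2=Z^\star. \tag{6}$$

(e) Let $X$ be feasible in (3) with a binary $z$, whose support $S$ then has $k$ elements. For $i\notin S$ we have $u_i=0$, so $X_{ii}=0$ by (2). Hence $X=\sum_hv_hv_h^\top$ with every $v_h$ supported in $S$. Let $p$ be the orthogonal projection of $y$ onto the span of the columns of $A$ indexed by $S$. Then

$$Tr(XA^\top yy^\top A)=\sum_h(p^\top Av_h)^2\le\|p\|_2^2\sum_h\|Av_h\|_2^2=\|p\|_2^2.$$

Therefore $g(X)\ge\|y-p\|_2^2\ge Z^\star$. Together with (6), this shows that the optimal value is $Z^\star$, and that $\|y-p\|_2^2=Z^\star$ whenever $X$ is optimal. $\square$

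Part (b) passes through the same row inequality as Lemma 2 of BN, and only its verification is shorter. Li & Xie (2020) also use the Cauchy–Schwarz inequality to deduce $\|X\|_1\le k$ from row inequalities, for a different relaxation.

## 5. Conclusion

The table compares the tools used in the two proofs.

| Statement | Proof in BN | Proof above |
|---|---|---|
| $\mathcal P_k=\mathcal P'_k$ | Linear programming duality, then strong Lagrangian duality | Lemma 2 |
| Validity of $\tilde{\mathcal P}_k$ | Validity of $\mathcal P_k$, then equality cases of the dual system | Lemma 2 and Cauchy–Schwarz |
| Separation | $n+1$ second-order cone programs | Lemma 2, with $n+1$ sorts |
| Part (b) | A chain of expanded polynomial inequalities | Cauchy–Schwarz in $\mathbb R^2$ |

No strong duality, minimax, separating hyperplane or majorization theorem is used. Lemma 2 also shows that the equalities imposed on the row multipliers in $\tilde{\mathcal P}_k$ exclude no pair $(a^i,w_i)$. Any gain of $\tilde{\mathcal P}_k$ over $\mathcal P_k$ is therefore due to the constraints $u_i^2\le z_iX_{ii}$ with $z\in\Delta_k$.
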